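# A Short Proof of Boundedness, Efficiency, and Double Robustness for Calibrated Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

SUMMARY

Suppose that a mean is to be estimated with outcomes missing at random, or that finitely many treatments are to be compared without unmeasured confounding. Tan (2010) showed that a two-step calibrated likelihood estimator is sample-bounded, doubly robust, and locally and intrinsically efficient, and that a suitable outcome fit also makes it improved-locally efficient. We give a short, self-contained proof. The asymptotic statements assume root-$n$ convergent initial fits, local moment and rank conditions and, if the propensity score model is wrong, admissible solutions to the population estimating equations. The proof applies the fitted weights to a least-squares residual instead of the outcome. It therefore needs only the rates of convergence of the fitted coefficients, and none of their asymptotic expansions.

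*Some key words*: Calibration; Causal inference; Double robustness; Empirical likelihood; Intrinsic efficiency; Missing data.

## 1. INTRODUCTION

Suppose that an outcome is missing at random and that working models are available for its regression on covariates and for the propensity score. The augmented inverse-probability-weighted estimator of the mean is consistent when either model holds and efficient when both do (Robins et al., 1994). It can, however, fall outside the range of the data, and a poor outcome model can make it less precise than plain weighting.

Tan (2010) removed both defects by calibrating the likelihood estimator of Tan (2006). Analogous results have since been obtained with multiple working models (Han, 2016, 2018), for effects on the treated and data combination (Shu & Tan, 2018a,b), and for off-policy evaluation (Kallus & Uehara, 2019). For the two-step estimator itself, the closest argument we know remains the original one. It linearizes each step and then invokes the efficiency theory of regression estimators.

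We prove the result directly. The first-step weights average certain control variates exactly to zero, so any combination of these can be subtracted without changing the estimator. When the propensity score model holds, we subtract the least-squares combination. The remainder is orthogonal to every direction in which the weights have been fitted, and so the fitting has no first-order effect on its average. The same orthogonality shows that the second step is negligible. The argument uses two elementary lemmas and covers any finite number of treatments. Its regularity conditions are listed in Section 3·1.

## 2. MISSING DATA PROBLEMS

### 2·1. *Setup*

We observe $n$ independent copies of $(X,R,RY)$, where $X$ is a covariate vector and $R$ indicates whether the outcome $Y$ is recorded. Assume that $E|Y|<\infty$, that $R$ is independent of $Y$ given $X$, and that $P(R=1\mid X)>0$ almost surely. The target is $\mu=E(Y)$. We write $\tilde E$ for a sample average. An expression with a factor $R$ is read as zero when $R=0$.

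### 2·2. *Models*

The working models are

$$E(Y\mid X)=m(X;\alpha),\tag{1}$$

$$P(R=1\mid X)=\pi(X;\gamma),\tag{2}$$

where $\pi$ takes values in $(0,1)$ and is twice continuously differentiable in $\gamma$. Let $v=v(X;\alpha)$ be a vector, continuously differentiable in $\alpha$, that has 1 as a component and $m(X;\alpha)$ in its linear span. The basic choice is $v=(1,m)^{\mathrm T}$.

Let $\hat\theta=(\hat\alpha,\hat\gamma)$ estimate $\theta=(\alpha,\gamma)$, and call its limit $\theta^*$. For a function $a$ of one observation and $\theta$, put $\hat a=a(\hat\theta)$ and $\dot a=\partial a/\partial\theta^{\mathrm T}$. Inside moments and sample averages, a function without a hat or an explicit parameter is evaluated at $\theta^*$.

We take $\hat\gamma$ to be the maximum likelihood estimator and leave $\hat\alpha$ free. One choice, due to Rubin & van der Laan (2008), is

$$\hat\alpha_{\mathrm{RV}}=\operatorname{argmin}_\alpha\tilde E\big[R\hat\pi^{-1}(\hat\pi^{-1}-1)\{Y-m(X;\alpha)\}^2\big].$$

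### 2·3. *Existing estimators*

Let $p=R\pi+(1-R)(1-\pi)$ be the modelled probability of the observed value of $R$, with score $s=\partial\log p/\partial\gamma$. Define

$$h_1=(R-p)v,\qquad h_2=\partial p/\partial\gamma,\qquad \omega(\lambda)=p+\lambda^{\mathrm T}h,\tag{3}$$

where $h$ stacks $h_1$ and $h_2$, and $\lambda$ is partitioned accordingly. For each $X$ and $\theta$, the vector $h$ sums to zero over the possible values of $R$.

The construction of Tan (2010) is as follows.

*Step* 1. Let $\hat\lambda$ maximize $\ell(\lambda)=\tilde E\{\log\hat\omega(\lambda)\}$, subject to $\hat\omega_i(\lambda)>0$ for all $i$.

*Step* 2. Put $\tilde\lambda_2=\hat\lambda_2$. Subject to $\hat\omega_i(\lambda_1,\hat\lambda_2)>0$ whenever $R_i=1$, let $\tilde\lambda_1$ maximize

$$\kappa(\lambda_1)=\tilde E\left\{\frac{R\log\hat\omega(\lambda_1,\hat\lambda_2)}{1-\hat\pi}-\lambda_1^{\mathrm T}\hat v\right\}.$$

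Both domains are open, so the maximizers satisfy

$$\tilde E\{\hat h/\hat\omega(\hat\lambda)\}=0,\tag{4}$$

$$\tilde E\big[\{R/\hat\omega(\tilde\lambda)-1\}\hat v\big]=0.\tag{5}$$

The likelihood estimator and its calibrated version are

$$\hat\mu=\tilde E\{RY/\hat\omega(\hat\lambda)\},\qquad \tilde\mu=\tilde E\{RY/\hat\omega(\tilde\lambda)\}.$$

These are Tan's $\hat\mu_{\mathrm{LIK}}$ and $\tilde\mu_{\mathrm{LIK2}}$. When $R=0$, our $\omega$ and $h$ are his $1-\omega$ and $-h$.

## 3. PROPOSED PROOF

### 3·1. *Summary*

Call a function $a$ *dominated* if it is continuously differentiable in $\theta$ on a neighbourhood of $\theta^*$, and the supremum of $\|a\|^2+\|\dot a\|$ over that neighbourhood is integrable.

*Condition* 1. We have $\hat\theta=\theta^*+O_p(n^{-1/2})$ and $\tilde E(\hat s)=0$. If a working model is correct, its component of $\theta^*$ is the true value. If $\hat\alpha=\hat\alpha_{\mathrm{RV}}$ and model (2) is correct, then $\alpha^*$ minimizes the population criterion $Q(\alpha)=E[(\pi^{-1}-1)\{Y-m(X;\alpha)\}^2]$.

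*Condition* 2. There are vectors $\lambda^*$ and $\lambda^\dagger$ with $\lambda_2^\dagger=\lambda_2^*$, both zero if model (2) is correct, for which $\omega^*=\omega(\lambda^*)$, $\omega^\dagger=\omega(\lambda^\dagger)$ and $\xi=h/\omega^*$ satisfy the following.

(i) Almost surely, throughout a fixed neighbourhood of $\theta^*$, we have $\omega^*>0$, and $\omega^\dagger>0$ if $R=1$.

(ii) The functions $\xi$, $v$ and $R(Y,v^{\mathrm T},h^{\mathrm T})^{\mathrm T}/\omega^\dagger$ are dominated, and $E(\xi\xi^{\mathrm T})$ is nonsingular.

(iii) The population versions of (4) and (5) hold: $E(\xi)=0$ and $E\{(R/\omega^\dagger-1)v\}=0$.

Tan (2010) does not list his regularity conditions. Condition 1 describes the usual behaviour of parametric fits (White, 1982). Condition 2 supplies the limiting coefficients, moments and inverses that appear in his expansions.

If model (2) is correct, then (i) and (iii) are automatic, and (ii) asks only that $RY/\pi$, $v$ and $h/p$ be dominated and that $E(\xi\xi^{\mathrm T})$ be nonsingular. Neither the data nor the inverse probabilities need be bounded. If model (2) is wrong, the existence of admissible population solutions is a real assumption, as it is elsewhere in empirical likelihood (Schennach, 2007).

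Write $\varphi_\alpha=RY/\pi-(R/\pi-1)m(X;\alpha)$, with $\pi$ evaluated at $\gamma^*$.

**THEOREM 1** (Tan, 2010). *Part* (a) *holds in every sample. Under Conditions* 1 *and* 2*, both maximizers exist uniquely with probability tending to one, and parts* (b)–(e) *hold.*

(a) Existence and sample boundedness. *The function $\ell$ has a unique maximizer if and only if no $u\ne0$ satisfies $u^{\mathrm T}\hat h_i\ge0$ for all $i$. Given $\hat\lambda$, the function $\kappa$ has a unique maximizer if and only if no $u\neq0$ satisfies both $\tilde E(u^{\mathrm T}\hat v)\le0$ and $R_iu^{\mathrm T}\hat v_i\ge0$ for all $i$. Each criterion is also equivalent to its objective being strictly concave and bounded above. When both hold, $\tilde\mu$ lies between the smallest and largest observed outcomes.*

(b) Double robustness. *If model* (1) *or model* (2) *is correct, then $\tilde\mu=\mu+O_p(n^{-1/2})$.*

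(c) Intrinsic efficiency. *If model* (2) *is correct, then $\tilde\mu=\hat\mu+o_p(n^{-1/2})$, and $n^{1/2}(\tilde\mu-\mu)$ has a centred normal limit. Its variance is the minimum, over $b_1$, of the asymptotic variances of*

$$\tilde E\{RY/\hat\pi-b_1^{\mathrm T}(R/\hat\pi-1)\hat v\}.\tag{6}$$

(d) Local efficiency. *If both models are correct, then $\tilde\mu=\tilde E(\varphi_{\alpha^*})+o_p(n^{-1/2})$.*

(e) Improved local efficiency. *If model* (2) *is correct and $\hat\alpha=\hat\alpha_{\mathrm{RV}}$, then the variance in* (c) *is at most $\operatorname{var}(\varphi_\alpha)$ for every $\alpha$.*

### 3·2. *Two lemmas*

The first lemma is deterministic and serves both steps. For numbers $c_i>0$ and vectors $z_1,\ldots,z_n,d$, let

$$F(u)=\tilde E\{c\log(1+u^{\mathrm T}z)\}-u^{\mathrm T}d,\tag{7}$$

defined where all $1+u^{\mathrm T}z_i$ are positive. Let $g=\tilde E(cz)-d$ be its gradient at zero, let $M=\max_i\|z_i\|$, and let $\sigma$ be the smallest eigenvalue of $\tilde E(czz^{\mathrm T})$.

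**LEMMA 1.** *Let $K=\{u:u^{\mathrm T}d\le0\text{ and }u^{\mathrm T}z_i\ge0\text{ for all }i\}$.*

(a) *The following are equivalent: $K=\{0\}$; $F$ is strictly concave and bounded above; $F$ has a unique maximizer.*

(b) *If $M\|g\|<\sigma$, then $F$ has a unique maximizer, of norm at most $\|g\|/(\sigma-M\|g\|)$.*

The second lemma describes the effect of fitted weights on an average.

**LEMMA 2.** *Suppose that $\hat\theta=\theta^*+O_p(n^{-1/2})$.*

(a) *If $q$ is continuous in $\theta$ with an integrable envelope near $\theta^*$, and $\max_i|\rho_i-1|=o_p(1)$, then $\tilde E(\rho\hat q)=E(q)+o_p(1)$.*

(b) *If $a$ and $\zeta$ are dominated and $\delta=O_p(n^{-1/2})$, then $\max_i\|\hat\zeta_i\|=o_p(n^{1/2})$ and*

$$\tilde E\left(\frac{\hat a}{1+\delta^{\mathrm T}\hat\zeta}\right)=\tilde E(a)+E(\dot a)(\hat\theta-\theta^*)-E(a\zeta^{\mathrm T})\delta+o_p(n^{-1/2}).\tag{8}$$

*In particular, the left side is $E(a)+O_p(n^{-1/2})$.*

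Both lemmas are proved in the Appendix.

### 3·3. *Existence, boundedness, and double robustness*

Measured from any admissible point $\bar\lambda$, the increment of each objective has the form (7), with

$$\begin{aligned}
\ell:&\quad c=1, && z=\hat h/\hat\omega(\bar\lambda), && d=0;\\
\kappa:&\quad c=(1-\hat\pi)^{-1}, && z=R(1-\hat\pi)\hat v/\hat\omega(\bar\lambda), && d=\tilde E(\hat v).
\end{aligned}$$

Take $\bar\lambda=0$ for $\ell$ and $\bar\lambda=\hat\lambda$ for $\kappa$. Lemma 1(a) then gives the criteria in part (a). Since $v$ contains 1, equation (5) makes $\tilde\mu$ a convex combination of the observed outcomes. This proves (a).

Now assume Conditions 1 and 2. Measure $\ell$ from $\lambda^*$, so that $z=\hat\xi$. By Lemma 2, $g=O_p(n^{-1/2})$, $M=o_p(n^{1/2})$, and $\sigma$ has a positive limit. By Lemma 1(b), $\hat\lambda$ exists uniquely with probability tending to one, and $\hat\lambda-\lambda^*=O_p(n^{-1/2})$.

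Next measure $\kappa$ from $\bar\lambda=\lambda^\dagger+\hat\lambda-\lambda^*$, whose second block is $\hat\lambda_2$. From here on, $\bar\lambda$ and $g$ refer to this choice. With $\zeta=Rh/\omega^\dagger$,

$$\frac{R}{\hat\omega(\lambda)}=\frac{R/\hat\omega^\dagger}{1+(\lambda-\lambda^\dagger)^{\mathrm T}\hat\zeta}.\tag{9}$$

At $\lambda=\bar\lambda$, the denominator on the right tends to 1 in probability, uniformly over the sample. Thus $\bar\lambda$ is admissible with probability tending to one. Lemma 2 and Condition 2(iii) give $M=o_p(n^{1/2})$ and

$$g=\tilde E\big[\{R/\hat\omega(\bar\lambda)-1\}\hat v\big]=O_p(n^{-1/2}),\qquad \tilde E(czz^{\mathrm T})=B+o_p(1),$$

where $B=E\{R(1-\pi)vv^{\mathrm T}/(\omega^\dagger)^2\}$.

The matrix $B$ is positive definite. Indeed, since $P(R=1\mid X)>0$, the equation $u^{\mathrm T}Bu=0$ forces $u^{\mathrm T}v=0$ almost surely. Then $u^{\mathrm T}h_1=0$, and $u=0$ by Condition 2(ii). By Lemma 1(b), $\tilde\lambda$ therefore exists uniquely with probability tending to one, and

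$$\|\tilde\lambda-\bar\lambda\|\le O_p(1)\,\|g\|.\tag{10}$$

In particular $\tilde\lambda-\lambda^\dagger=O_p(n^{-1/2})$, so (9) and Lemma 2(b) give

$$\tilde\mu=E(RY/\omega^\dagger)+O_p(n^{-1/2}).$$

If model (2) is correct, this expectation is $E(RY/\pi)=\mu$. If model (1) is correct, it is $E(Rm/\omega^\dagger)$. Because $m$ is in the span of $v$, Condition 2(iii) makes this equal to $E(m)=\mu$. This proves (b).

### 3·4. *Efficiency*

Let model (2) be correct. Then $\lambda^*=\lambda^\dagger=0$ and $\bar\lambda=\hat\lambda$, and $\xi=h/p$ has blocks $(R/\pi-1)v$ and $s$. Both $h$ and $\dot h$ sum to zero over the values of $R$, so

$$E(\xi\mid X)=0,\qquad E(\dot h/p\mid X)=0.$$

Put $\eta=RY/\pi$ and $\psi_b=\eta-b^{\mathrm T}\xi$. Every $\psi_b$ is dominated and has mean $\mu$. Differentiating $p\psi_b=RY-b^{\mathrm T}h$ gives $\dot\psi_b=-\psi_b\,(0,s^{\mathrm T})-b^{\mathrm T}\dot h/p$. Hence

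$$E(\psi_bs)=0\quad\text{implies}\quad E(\dot\psi_b)=0.\tag{11}$$

Let $\psi=\psi_\beta$ be the least-squares residual, where $\beta$ is the unique constant vector with $E(\psi_\beta\xi)=0$.

With $w=\hat p/\hat\omega(\hat\lambda)=(1+\hat\lambda^{\mathrm T}\hat\xi)^{-1}$, equation (4) says that $\tilde E(w\hat\xi)=0$. Therefore

$$\hat\mu=\tilde E(w\hat\eta)=\tilde E(w\hat\psi)=\tilde E(\psi)+o_p(n^{-1/2}).\tag{12}$$

The last equality is (8), in which both correction terms vanish: $E(\psi\xi)=0$ by construction, and $E(\dot\psi)=0$ by (11).

The first block of (4) also says that $\tilde E\{R\hat v/\hat\omega(\hat\lambda)\}=\tilde E(w\hat v)$. Applying (8) to $v$, with $\delta=\hat\lambda$ and with $\delta=0$, gives

$$g=\tilde E(w\hat v)-\tilde E(\hat v)=-E(v\xi^{\mathrm T})\hat\lambda+o_p(n^{-1/2})=o_p(n^{-1/2}),\tag{13}$$

because $E(\xi\mid X)=0$. By (10), $\tilde\lambda-\hat\lambda=o_p(n^{-1/2})$. By (8) and (9), with $a=\eta$, it follows that $\tilde\mu-\hat\mu=o_p(n^{-1/2})$. Thus $\tilde\mu=\tilde E(\psi)+o_p(n^{-1/2})$, and $\tilde\mu$ is asymptotically normal with variance $\operatorname{var}(\psi)$.

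It remains to compare $\psi$ with the other $\psi_b$. By orthogonality,

$$\operatorname{var}(\psi_b)=\operatorname{var}(\psi)+(b-\beta)^{\mathrm T}E(\xi\xi^{\mathrm T})(b-\beta).\tag{14}$$

For (c), the identity $\tilde E(\hat s)=0$ shows that estimator (6) equals $\tilde E(\hat\psi_b)$ whatever the coefficient $b_2$ of $s$. Choose the unique $b_2$ with $E(\psi_bs)=0$. By (11) and (8) with $\delta=0$, the estimator is $\tilde E(\psi_b)+o_p(n^{-1/2})$. By (14), its asymptotic variance is at least $\operatorname{var}(\psi)$. Equality holds for $b_1=\beta_1$, since then $b_2=\beta_2$.

For (d) and (e), note that $\varphi_{\alpha^*}$ is one of the $\psi_b$, because $m$ is in the span of $v$. If model (1) is correct, then both terms of $\varphi_{\alpha^*}=m+R(Y-m)/\pi$ are orthogonal to $\xi$. For the first, condition on $X$; for the second, condition on $X$ and $R=1$. Hence $\varphi_{\alpha^*}=\psi$, which proves (d).

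Finally, $\varphi_\alpha=Y+(R/\pi-1)\{Y-m(X;\alpha)\}$, so conditioning on $(X,Y)$ gives $\operatorname{var}(\varphi_\alpha)=\operatorname{var}(Y)+Q(\alpha)$. If $\alpha^*$ minimizes $Q$, then (14) yields

$$\operatorname{var}(\psi)\le\operatorname{var}(\varphi_{\alpha^*})\le\operatorname{var}(\varphi_\alpha)$$

for every $\alpha$. This proves (e) and completes the proof of Theorem 1. ∎

## 4. EXTENSIONS AND COMPARISONS

### 4·1. *Further consequences*

Two other results of Tan (2010) follow under Conditions 1 and 2. First, suppose that $m(X;\alpha)=\alpha^{\mathrm T}v(X)$ and that model (2) is correct. Every $\varphi_\alpha$ is then one of the $\psi_b$, so (14) gives the conclusion of (e) without using $\hat\alpha_{\mathrm{RV}}$.

Second, allow both models to be wrong. Use (8) and (9) at $\tilde\lambda$ and at $\bar\lambda$, and subtract. For $a=Rv/\omega^\dagger$, equation (5) gives $g=B(\tilde\lambda_1-\bar\lambda_1)+o_p(n^{-1/2})$. For $a=RY/\omega^\dagger$, we then obtain

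$$\tilde\mu=\tilde E\{RY/\hat\omega(\bar\lambda)\}-C^{\mathrm T}B^{-1}g+o_p(n^{-1/2}),\qquad C=E\{R(1-\pi)Yv/(\omega^\dagger)^2\}.$$

This is the expansion in Tan's appendix, with the sample matrices replaced by their limits. Theorem 1 did not require it.

### 4·2. *Comparison of proofs*

The original efficiency argument has two stages. In the first, Tan (2010) linearizes $\hat\lambda$, expands $\hat\mu$, recognizes a regression estimator, and takes its efficiency from Robins et al. (1995). Equations (11), (12) and (14) replace this stage, including the imported result.

In the second, he linearizes Step 2, expands $\tilde\mu$, and deduces $g=o_p(n^{-1/2})$ by applying intrinsic efficiency to the estimation of covariate means. Equations (10) and (13) replace this stage. No influence function of $\hat\alpha$, $\hat\gamma$, $\hat\lambda$ or $\tilde\lambda$ is computed in Section 3. Moreover, Lemma 1 replaces the two separate existence proofs and also establishes convergence of the coefficients.

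The individual devices are classical. Lemma 1(a) is a recession argument (Rockafellar, 1970), and Lemma 1(b) adapts Owen's (1990) bound on an empirical likelihood multiplier. Lemma 2(a) is a standard local law of large numbers (Newey & McFadden, 1994). Passing to residuals is familiar in survey calibration (Deville & Särndal, 1992), and (11) is the principle of Pierce (1982) and Randles (1982) for estimated parameters. The variance comparison in (e) follows Rubin & van der Laan (2008), and the use of (5) for boundedness and double robustness is Tan's. Our contribution is the shorter route through (10), (12) and (13).

## 5. CAUSAL INFERENCE

### 5·1. *Setup*

Let the treatment $T$ take values in $\{0,\ldots,J-1\}$, with $J\ge2$, and put $R_t=1\{T=t\}$. The potential outcomes $Y_t$ have finite means $\mu_t$, and we observe independent copies of $(X,T,Y)$ with $Y=Y_T$. For each $t$, assume that $R_t$ is independent of $Y_t$ given $X$ and that $P(T=t\mid X)>0$ almost surely.

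Take working models $m(t,X;\alpha_t)$ for $E(Y_t\mid X)$ and $\pi_t=\pi(t,X;\gamma)$ for $P(T=t\mid X)$, with $\sum_t\pi_t=1$. These models and the vectors $v_t$ are as in Section 2·2. Put $p=\pi(T,X;\gamma)$, and let $h$ stack

$$(R_0-p)v_0,\quad\ldots,\quad(R_{J-1}-p)v_{J-1},\quad\partial p/\partial\gamma .$$

Step 1 is performed once. Step 2 is performed for each $t$, with $(R,Y,\pi,v)=(R_t,Y_t,\pi_t,v_t)$, with $h_1=(R_t-p)v_t$, and with $h_2$ comprising all the other blocks. The result, $\tilde\mu_t$, is Tan's $\tilde\mu_{t,\mathrm{LIK2}}$.

### 5·2. *Joint properties*

Let $\eta$ stack the $R_tY/\pi_t$, and let $\xi_{\mathrm A}$ stack the $(R_t/\pi_t-1)v_t$.

**THEOREM 2** (Tan, 2010). *Theorem* 1(a) *holds for each $t$. Suppose that Conditions* 1 *and* 2 *hold for each $t$, with a common $\lambda^*$. Then all the maximizers exist uniquely with probability tending to one, and parts* (b)*,* (d) *and* (e) *hold for each $\tilde\mu_t$. If the propensity score model is correct, then $(\tilde\mu_0,\ldots,\tilde\mu_{J-1})$ is jointly asymptotically normal. Its asymptotic variance matrix is then the minimum, in the positive semidefinite order, of those of*

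$$\tilde E(\hat\eta-b_1^{\mathrm T}\hat\xi_{\mathrm A})\tag{15}$$

*over all matrices $b_1$.*

Block-diagonal matrices $b_1$ give the class in Tan's definition of joint intrinsic efficiency.

*Proof.* Apart from the comparison with (6), Sections 3·3 and 3·4 use only three facts about the construction. First, $h_1=(R-p)v$, with $p=\pi$ when $R=1$. Second, $h_2$ contains $\partial p/\partial\gamma$. Third, $p$ is the modelled probability of the observed treatment, and $h$ sums to zero over treatments. The first two hold by definition. The third holds because $\sum_t(1\{t=j\}-\pi_t)=0$ and $\sum_t\partial\pi_t/\partial\gamma=0$.

Those sections therefore prove the assertions about each $t$. Under a correct propensity score model, they also show that the vector of estimators is $\tilde E(\psi)+o_p(n^{-1/2})$. Here $\psi=\eta-\beta^{\mathrm T}\xi$ is the vector of residuals on the common regressors $\xi=(\xi_{\mathrm A}^{\mathrm T},s^{\mathrm T})^{\mathrm T}$.

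Given $b_1$, choose the matrix $b_2$ so that $\psi_b=\eta-b_1^{\mathrm T}\xi_{\mathrm A}-b_2^{\mathrm T}s$ is orthogonal to $s$. Since $\tilde E(\hat s)=0$, applying (8) and (11) to each component shows that (15) equals $\tilde E(\psi_b)+o_p(n^{-1/2})$. Identity (14) holds for variance matrices. Its last term is positive semidefinite and vanishes when $b_1=\beta_1$. ∎

## APPENDIX

### *Technical details*

*Proof of Lemma* 1(a). Along a nonzero direction in $K$, from any point of the domain, $F$ is either constant or increases to infinity. The second and third statements then both fail.

Conversely, let $K=\{0\}$. A vector orthogonal to every $z_i$ lies in $K$ after a possible change of sign. Hence the $z_i$ span the space, and $F$ is strictly concave. The set $\{u:F(u)\ge0\}$ is convex and contains zero. It is closed, because $F\to-\infty$ at each boundary point of its domain.

An unbounded closed convex set in Euclidean space contains a ray from each of its points (Rockafellar, 1970, Section 8). If our set contained a ray $\{\tau u:\tau\ge0\}$, then admissibility would force $u^{\mathrm T}z_i\ge0$ for all $i$. Also $0\le F(\tau u)=O(\log\tau)-\tau u^{\mathrm T}d$ as $\tau\to\infty$, which would force $u^{\mathrm T}d\le0$. Thus $u\in K$, and so $u=0$. The set is therefore compact, and $F$ attains its maximum at exactly one point. ∎

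*Proof of Lemma* 1(b). A unit vector $u\in K$ would give

$$\sigma\le\tilde E\{c(u^{\mathrm T}z)^2\}\le M\tilde E(c\,u^{\mathrm T}z)\le Mu^{\mathrm T}g\le M\|g\|.$$

Hence $K=\{0\}$, and there is a unique maximizer $u$. It satisfies $d=\tilde E\{cz/(1+u^{\mathrm T}z)\}$, so

$$\|u\|\,\|g\|\ge u^{\mathrm T}g=\tilde E\left\{\frac{c(u^{\mathrm T}z)^2}{1+u^{\mathrm T}z}\right\}\ge\frac{\sigma\|u\|^2}{1+M\|u\|}.$$

Rearranging gives the bound. ∎

*Proof of Lemma* 2(a). Let $q_\epsilon$ be the supremum of $\|q(\theta)-q(\theta^*)\|$ over $\|\theta-\theta^*\|\le\epsilon$. For small fixed $\epsilon$, the law of large numbers gives $\tilde E(q_\epsilon)\to E(q_\epsilon)$. By dominated convergence, $E(q_\epsilon)\to0$ as $\epsilon\to0$. Hence $\tilde E\{q(\theta)\}=E(q)+o_p(1)$ uniformly on the segment from $\theta^*$ to $\hat\theta$. Inserting $\rho$ changes $\tilde E(\hat q)$ by at most $\max_i|\rho_i-1|\,\tilde E\|\hat q\|=o_p(1)$. ∎

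*Proof of Lemma* 2(b). Let $Z$ be a square-integrable local envelope of $\zeta$. For each $\epsilon>0$,

$$P\big(\max_iZ_i>\epsilon n^{1/2}\big)\le\epsilon^{-2}E\big[Z^2\,1\{Z>\epsilon n^{1/2}\}\big]\to0.$$

Thus $\max_i\|\hat\zeta_i\|=o_p(n^{1/2})$, and $\rho=(1+\delta^{\mathrm T}\hat\zeta)^{-1}$ satisfies $\max_i|\rho_i-1|=o_p(1)$. The identity $\rho=1-\rho\hat\zeta^{\mathrm T}\delta$ gives

$$\tilde E(\rho\hat a)=\tilde E(a)+\left(\int_0^1\tilde E\big[\dot a\{\theta^*+\tau(\hat\theta-\theta^*)\}\big]\,\mathrm d\tau\right)(\hat\theta-\theta^*)-\tilde E(\rho\hat a\hat\zeta^{\mathrm T})\delta$$

with probability tending to one. By part (a) and the uniformity in its proof, the two coefficients converge in probability to $E(\dot a)$ and $E(a\zeta^{\mathrm T})$. This proves (8). The last assertion follows because $a$ has finite variance. ∎
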